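# Second-order Optimal Bayesian Simple Regret in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal Bayesian simple regret of the $K$-armed Bernoulli bandit to second order. For every prior with a continuously differentiable density, it equals $C_{\rm opt}T^{-1}+\kappa\,C_{\rm tri}T^{-3/2}+o(T^{-3/2})$. Here $C_{\rm opt}$ is the constant of Komiyama, Ariu, Kato and Qin, $C_{\rm tri}$ is an explicit integral of the prior over three-way ties, and $\kappa\in(0,\infty)$ is a universal constant defined by a three-armed Gaussian problem. One algorithm attains the expansion for all such priors at once. When $C_{\rm tri}>0$, two-stage designs with a uniform first stage cannot attain it, because their second-order term is at least of order $T^{-4/3}$.

## 1 Introduction

A forecaster has a budget of $T$ draws from $K\ge2$ Bernoulli arms with unknown means $\mu\in[0,1]^K$. It chooses the arms adaptively, possibly at random, and then recommends an arm $J$. Write $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ for the ordered means and $\Delta_J=\mu_{(1)}-\mu_J$ for the loss. The simple regret and its average under a prior $H$ are
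$$\mathrm R_\mu(T)=\mathbb E_\mu[\Delta_J],\qquad \mathrm R_H(T)=\mathbb E_{\mu\sim H}[\mathrm R_\mu(T)].$$
Let $\mathrm R_H^*(T)$ be the infimum of $\mathrm R_H(T)$ over all algorithms, including those that know $H$.

Komiyama et al. (2024) located $\mathrm R_H^*(T)$ asymptotically between $C_{\rm opt}/(4.8T)$ and $C_{\rm opt}/T$, and conjectured that the upper value is correct. Kato (2025) reports first-order bounds with matching constants. At first order only the best two arms matter, and any reasonable way of discarding the others is free. This paper finds the exact price of having to identify those two arms.

### 1.1 Regularity condition

**Assumption 1** (Smooth density). The prior has a density $h$ that is continuously differentiable on $[0,1]^K$.

The arms may be correlated and $h$ may vanish. Products of Beta distributions with parameters in $\{1\}\cup[2,\infty)$ are examples. Komiyama et al. assume only uniformly continuous conditional densities. We use the derivative only for the second-order term (see Remark 2).

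Let $\sigma(m)=\sqrt{m(1-m)}$. For $S\subseteq[K]$, let $h_S(m,w)$ be the value of $h$ when the coordinates in $S$ equal $m$ and the remaining ones equal $w$. Put $q_S(m)=\int_{[0,m]^{K-|S|}}h_S(m,w)\,dw$ and
$$C_{\rm opt}=2\sum_{|S|=2}\int_0^1\sigma(m)^2q_S(m)\,dm,\qquad C_{\rm tri}=6\sum_{|S|=3}\int_0^1\sigma(m)^3q_S(m)\,dm .$$
The first is the constant of Komiyama et al., written with the joint density.

### 1.2 Main results

Let $\Phi$ be the standard normal cdf and $g(a)=a\Phi(-a/2)$. Then
$$\int_0^\infty g(a)\,da=1,\qquad c_0:=\frac12\int_0^\infty a\,g(a)\,da=\frac{8}{3\sqrt{2\pi}} .$$

A *Gaussian policy* $\pi$ consists of an integer $n\ge1$ and a randomized algorithm that makes $n$ adaptive draws from three arms and recommends one of them. A draw of arm $i$ is normal with mean $\theta_i$ and variance $n$, so the total precision is one. Let $\ell_\pi(\theta)$ be its simple regret. For $\theta\in\mathbb R^3$ put
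$$a=\theta_{(1)}-\theta_{(2)},\qquad b=\theta_{(2)}-\theta_{(3)},\qquad u=(\theta_{(1)}+\theta_{(2)})/2,$$
and let $W_{D,L}=\{\theta:a+b\le D,\ |u|\le L\}$. Define
$$V(D,L)=\inf_\pi\frac1{12L}\int_{W_{D,L}}\big(\ell_\pi(\theta)-g(a)\big)\,d\theta,\qquad v^*=\sup_{D,L>0}V(D,L),\qquad \kappa=v^*-c_0 .$$
The number $\kappa$ depends on neither $K$ nor $H$. Theorems 1, 7 and 10 together show that, under Assumption 1,
$$\boxed{\ \mathrm R_H^*(T)=\frac{C_{\rm opt}}{T}+\frac{\kappa\,C_{\rm tri}}{T^{3/2}}+o(T^{-3/2}),\qquad 0<\kappa<\infty .\ }\tag{1}$$

**Table 1.** Bounds on the optimal Bayesian simple regret.

| | Gap between upper and lower bounds | Sampling design |
|---|---|---|
| Komiyama et al. (2024) | factor $4.8$ | two stages |
| Kato (2025) | $o(T^{-1})$ | two stages |
| This paper | $o(T^{-3/2})$ | multiscale; two stages lose order $T^{-4/3}$ or more (Theorem 12) |

Throughout, $m=(\mu_{(1)}+\mu_{(2)})/2$, $\Delta=\mu_{(1)}-\mu_{(2)}$, $\sigma=\sigma(m)$, and
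$$z=\frac{\Delta\sqrt T}{2\sigma},\qquad G_T(\mu)=\Delta\,\Phi(-z)=\frac{\sigma}{\sqrt T}\,g(2z).$$
For fixed $m$ we have $\Delta\,d\Delta=4\sigma^2T^{-1}z\,dz$. We write $\|h\|$ for the $C^1$ norm and $Z$ for an independent standard normal variable. The positive constants $C,c$ may change from line to line. They are absolute in Appendices A and B, depend only on $K$ in the upper bound, and may depend on $h$ in the lower bounds.

### 1.3 Intuitive derivation of the bound

This subsection is informal. The benchmark $G_T$ approximates the regret of a forecaster who is told the best two arms and splits the budget evenly between them. Its prior mean is about $C_{\rm opt}/T-c_0C_{\rm tri}/T^{3/2}$. Three effects could move the regret away from it at order $T^{-3/2}$.

- The best three means lie within $O(T^{-1/2})$ of each other with probability of order $1/T$. The excess regret there is of order $T^{-1/2}$, and after rescaling it is described by $V$. This contributes $v^*C_{\rm tri}/T^{3/2}$.
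- Draws of clearly inferior arms are wasted. On average they must be $o(\sqrt T)$ in number, so screening has to stop early when the third arm is far behind.
- Bernoulli rewards are skewed. A forecaster who knows $m$ can use an unbalanced allocation to beat $G_T$ by a relative amount of order $T^{-1/2}$. We show that a single algorithm can do so only for a vanishing fraction of the values of $m$.

### 1.4 Related work

**Best arm identification.** Frequentist fixed-budget bounds are due to Audibert et al. (2010), Bubeck et al. (2011), and Carpentier and Locatelli (2016). Our screening phase is a form of successive elimination (Even-Dar et al., 2006).

**Bayesian simple regret.** The closest work is Komiyama et al. (2024). We take from it the comparison of an instance with the one in which the best two means are exchanged, and the decomposition by the number of surviving arms. Kato (2025) treats first-order Bayes and minimax optimality for more general rewards. We therefore do not claim the first term of (1) as new, although our proofs do not rely on that paper. We know of no earlier determination of the second term.

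**Other Bayesian criteria.** Atsidakou et al. (2022) and Huang et al. (2026) study the probability of error. The latter obtain leading-order lower bounds by reducing to the best two arms. In the fixed-confidence setting, Russo and Pacchiano (2026) use an elimination rule whose confidence level falls over time, as ours does.

**Asymptotic decision theory.** Adusumilli (2022) uses the fact that, for suitable pairs of two-armed Gaussian instances, the law of the likelihood ratio does not depend on the sampling rule. Hirano and Porter (2023) develop Gaussian limits of batched experiments. Lemma 3 uses Hunt–Stein averaging, and Lemma 8 is in the spirit of Le Cam's (1953) theorem that superefficiency is confined to null sets. The matrix inequality in the proof of Lemma 11 is a form of Böhning's (1992) bound. Lemma 14 uses Lindeberg's method for martingales, as in Bolthausen (1982).

## 2 Proposed Algorithm: Multiscale Elimination

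### 2.1 Multiscale elimination procedure

A Gaussian policy with $n$ draws can be run on three Bernoulli arms *with center $x\in(0,1)$ and budget $T'\ge n$*. Let $k=\lfloor T'/n\rfloor$. When the policy asks for an arm, draw that arm $k$ times, let $Y$ be the number of successes, and report
$$\frac{\sqrt n\,(Y+U-kx)}{\sigma(x)\sqrt k},\qquad U\sim{\rm Unif}(-\tfrac12,\tfrac12)\text{ drawn afresh}.\tag{2}$$

> **Algorithm 1** (Multiscale elimination)
>
> **Require:** $M\ge(8K)^{2/3}$, $T\ge\max(64,M^2)$, and a Gaussian policy $\pi$.
>
> 1. Set $\hat{\mathcal J}=[K]$. Let $r_0$ be the smallest of $M,2M,4M,\dots$ that is at least $\sqrt T$.
> 2. For the levels $r=r_0,r_0/2,\dots,M$, as long as $|\hat{\mathcal J}|\ge3$: draw each arm of $\hat{\mathcal J}$ another $\lceil Tr^{-3/2}\rceil$ times. Using these draws only, remove every arm whose empirical mean trails the largest by more than $r/\sqrt T$.
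> 3. If $|\hat{\mathcal J}|=3$ and the largest empirical mean $x$ of the last level lies in $[M^{-4},1-M^{-4}]$, run $\pi$ on $\hat{\mathcal J}$ with center $x$ and budget $T'=\lfloor(1-4KM^{-3/2})T\rfloor$. Return its recommendation.
> 4. Otherwise, divide the remaining budget equally among $\hat{\mathcal J}$, rounding down. Return the arm with the most successes in these draws, breaking ties uniformly.

Since $Tr_0^{-3/2}\ge1$, the levels down to $r$ use at most $4KTr^{-3/2}\le T/2$ draws. The budget is therefore respected.

### 2.2 Regret analysis of multiscale elimination

**Theorem 1** (Second-order upper bound). There is a choice of $(M,\pi)$, depending only on $K$ and $T$, such that for every prior satisfying Assumption 1, Algorithm 1 has
$$\mathrm R_H(T)\le\frac{C_{\rm opt}}T+\frac{\kappa\,C_{\rm tri}}{T^{3/2}}+o(T^{-3/2}).$$

The proof rests on five lemmas, which are proved in Appendix C. Call level $r$ *accurate* if every empirical mean computed at that level is within $r/(4\sqrt T)$ of the true mean. Let $\mathcal S$ be the event that all executed levels are accurate. In terms of the final set $\hat{\mathcal J}$, define
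$$\mathcal E_2=\mathcal S\cap\{\hat{\mathcal J}\text{ is the best two arms}\},\qquad \mathcal E_3=\mathcal S\cap\{\hat{\mathcal J}\text{ is the best three arms and }\pi\text{ is run}\}.$$
Below, $\mathbb E$ includes the average over the prior. The symbol $o_M(1)$ denotes a quantity that does not depend on $h$ and tends to zero as $T\to\infty$ with $K$, $M$ and $\pi$ fixed.

**Lemma 2** (Mean of the benchmark). $\mathbb E[G_T]=C_{\rm opt}T^{-1}-c_0C_{\rm tri}T^{-3/2}+o(T^{-3/2})$.

**Lemma 3** (A policy that is good at every location). For all $D,\delta>0$ there are a Gaussian policy $\pi$ and a bounded, compactly supported $\psi\ge0$ on $[0,\infty)^2$ such that $\iint\psi\le v^*+\delta$ and
$$\ell_\pi(\theta)\le g(a)+\psi(a,b)\quad\text{for all }\theta\in[-D,D]^3 .$$

**Lemma 4** (Negligible events). For any $\pi$,
$$T^{3/2}\,\mathbb E\big[\Delta_J\mathbf 1[(\mathcal E_2\cup\mathcal E_3)^c]\big]\le C\|h\|(M^{-1/2}+o_M(1)).$$

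**Lemma 5** (Two candidates). For any $\pi$,
$$T^{3/2}\,\mathbb E\big[(\Delta_J-G_T)\mathbf 1[\mathcal E_2]\big]\le C\|h\|(M^{-1/2}+o_M(1)).$$

**Lemma 6** (Three candidates). Suppose $v^*<\infty$, and take $\pi$ from Lemma 3 with $D=3M^3$ and $\delta=1/M$. Then
$$T^{3/2}\,\mathbb E\big[(\Delta_J-G_T)\mathbf 1[\mathcal E_3]\big]\le v^*C_{\rm tri}+C\|h\|(M^{-1/2}+o_M(1)).$$

Thus, for large $M$, the whole excess over the benchmark comes from step 3.

*Proof of Theorem 1.* Theorem 10, whose proof does not use the present theorem, gives $v^*<\infty$. Choose $\pi$ as in Lemma 6. The events $\mathcal E_2$ and $\mathcal E_3$ are disjoint and $G_T\ge0$, so Lemmas 4–6 yield
$$T^{3/2}\big(\mathrm R_H(T)-\mathbb E[G_T]\big)\le v^*C_{\rm tri}+C\|h\|(M^{-1/2}+o_M(1)).$$
For integer $M$, pick $T_M\uparrow\infty$ such that, for $T\ge T_M$, the algorithm is defined and $o_M(1)\le1/M$. Use $M=\max\{M':T_{M'}\le T\}$. This choice does not involve $h$ and tends to infinity. Lemma 2 completes the proof. ∎

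**Remark 1** (A simple version). Fix $M$ and take any $\pi$, for example uniform sampling. On $\mathcal E_3$ the best three means are within $3M/(2\sqrt T)$ of each other (Appendix C.3), so this event contributes $O(T^{-3/2})$. Lemmas 4 and 5 then give $\mathrm R_H(T)\le\mathbb E[G_T]+O(T^{-3/2})$. Optimizing $\pi$ is needed only for the exact coefficient.

**Example 1** (Uniform prior). Here $q_S(m)=m^{K-|S|}$. With $\mathrm B$ the Beta function, (1) reads
$$\mathrm R^*_H(T)=\frac{K-1}{(K+1)T}+\frac{\kappa\,K(K-1)(K-2)\,\mathrm B(K-\frac12,\frac52)}{T^{3/2}}+o(T^{-3/2}).$$
For $K=3$ the second coefficient is $9\pi\kappa/64$.

## 3 Lower Bound of Bayesian Simple Regret

### 3.1 Lower bound

**Theorem 7** (Second-order lower bound). Under Assumption 1, every algorithm satisfies
$$\mathrm R_H(T)\ge\frac{C_{\rm opt}}T+\frac{\kappa\,C_{\rm tri}}{T^{3/2}}-o(T^{-3/2}).$$

The algorithm may depend arbitrarily on $T$ and $H$. Call a subset of $[0,1]^K$ *exchangeable* if it is invariant under exchanging the two largest coordinates. The next two lemmas are proved in Appendix D.

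**Lemma 8** (The benchmark cannot be beaten on average). Suppose the algorithm draws any two arms at most $T$ times in total. For any exchangeable sets $U_T$,
$$\int_{U_T}(\mathrm R_\mu(T)-G_T(\mu))\,dH\ge-o(T^{-3/2}).$$

**Lemma 9** (Cost of three-way ties). For all $D,L,\delta>0$ there are exchangeable sets $U_T$ such that every algorithm satisfies
$$\liminf_{T\to\infty}T^{3/2}\int_{U_T}(\mathrm R_\mu(T)-G_T(\mu))\,dH\ge V(D,L)\,C_{\rm tri}-\delta .$$

Lemma 9 identifies a loss near three-way ties, and Lemma 8 shows that it cannot be recovered elsewhere.

*Proof of Theorem 7.* Apply Lemma 9 to $U_T$ and Lemma 8 to its complement. Letting $\delta\to0$ gives
$$\liminf_{T\to\infty}T^{3/2}\big(\mathrm R_H(T)-\mathbb E[G_T]\big)\ge V(D,L)\,C_{\rm tri}.\tag{3}$$
Take the supremum over $D$ and $L$, and use Lemma 2. ∎

**Remark 2** (First order without a derivative). Suppose only that each pair $(\mu_i,\mu_j)$ has a continuous conditional density $h_{ij}(\cdot,\cdot\mid w)$ given the other means $w$. Pair each instance with its exchange as in Appendix D.1, and bound both densities from below by the smaller one. Lemma 16 and Fatou's lemma in the variables $(w,m,z)$ give
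$$\liminf_{T\to\infty} T\,\mathrm R_H(T)\ge2\sum_{i<j}\mathbb E_w\int_{\max w}^1\sigma(m)^2h_{ij}(m,m\mid w)\,dm .$$
Under the assumption of Komiyama et al., the right side is their $C_{\rm opt}$. So the factor $4.8$ can also be removed under their hypothesis.

### 3.2 The second-order term does not vanish

**Theorem 10** (The universal constant). $0<\kappa<\infty$.

For positivity we test Gaussian policies against a wide normal prior. The following lemma is proved in Appendix D.3.

**Lemma 11** (Normal prior). There are absolute constants $c,C>0$ such that, for $s\ge2$, $\theta\sim N(0,s^2I_3)$ and every Gaussian policy,
$$\mathbb E[\ell_\pi(\theta)]\ge\frac3{2\sqrt\pi\,s}+\frac c{s^2}-\frac C{s^3}.$$

*Proof of Theorem 10.* Take $K=3$, the uniform prior, and the algorithm of Remark 1. The left side of (3) is finite and does not depend on $D$ or $L$. Hence $v^*<\infty$.

Now let $\theta\sim N(0,s^2I_3)$. The density of $(a,b)$ is at most $p_s:=\sqrt3/(\pi s^2)$. Apply Lemma 3, use $\ell_\pi\le a+b$ outside $[-D,D]^3$, and let $D\to\infty$ and $\delta\to0$. This gives
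$$\inf_\pi\mathbb E[\ell_\pi(\theta)]\le\mathbb E[g(a)]+p_sv^*.$$
The variables $\theta_1-\theta_2$ and $\theta_3-(\theta_1+\theta_2)/2$ are independent, with variances $2s^2$ and $3s^2/2$. Therefore
$$\mathbb E[g(a)]=6\int_0^\infty g(a)\frac{e^{-a^2/(4s^2)}}{2\sqrt\pi\,s}\,\Phi\Big(\frac{-a}{\sqrt6\,s}\Big)da=\frac3{2\sqrt\pi\,s}-p_sc_0+O(s^{-3}).$$
Comparison with Lemma 11 gives $p_s\kappa\ge cs^{-2}-O(s^{-3})$. Letting $s\to\infty$ shows $\kappa>0$. ∎

### 3.3 Two stages are not enough

A *two-stage algorithm* first draws every arm $n_1$ times, where $n_1=n_1(T)$ is deterministic. Using the outcomes and possibly randomization, it then fixes the total number $N_i$ of draws of each arm. Its recommendation rule is arbitrary. The algorithm of Komiyama et al. has this form for every tuning of its parameter.

**Theorem 12** (Lower bound for two stages). Let Assumption 1 hold with $C_{\rm tri}>0$. There is $c>0$ such that every two-stage algorithm has $\mathrm R_H(T)\ge C_{\rm opt}/T+cT^{-4/3}$ for all large $T$.

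*Proof.* After relabeling, there are a compact interval $I\subset(0,1)$ and a set $\mathcal W$ of values of $w=(\mu_4,\dots,\mu_K)$, both of positive measure, such that $h\ge c$ on $I^3\times\mathcal W$ and all coordinates of $w\in\mathcal W$ lie below $I$. (For $K=3$, omit $w$.) In particular $C_{\rm opt}>0$.

*Case $n_1\ge T^{2/3}$.* Any two arms receive at most $T-n_1\ge 2T/3$ draws. Lemmas 8 and 2, with $T-n_1$ in place of $T$, give $\mathrm R_H(T)\ge C_{\rm opt}/(T-n_1)-O(T^{-3/2})$. This suffices.

*Case $n_1<T^{2/3}$.* Cut $I$ into intervals $I'$ of length $\beta=c_1T^{-1/3}$, discarding the remainder. For fixed $I'$ and $w$, the first-stage laws at any two points of $I'^3$ have KL divergence at most $Cn_1\beta^2\le Cc_1^2$. Choose $c_1$ so that their total variation distance is at most $1/6$.

Some pair in $\{1,2,3\}$ always has $N_i+N_j\le2T/3$. At the center of $I'^3$, one fixed pair therefore has this property with probability at least $1/3$. The same pair has it with probability at least $1/6$ throughout $I'^3$. Let $U_T$ be the union, over $I'$ and $w\in\mathcal W$, of the points of $I'^3\times\{w\}$ where this pair is the best two and $z\in[1,2]$. This set is exchangeable and has volume at least $c\beta T^{-1/2}$.

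Consider a point of $U_T$ and its exchange. Their first-stage laws are at distance $O(\sqrt{n_1/T})=o(1)$. Condition on the first stage and the allocation. By Lemma 16, the two conditional error probabilities sum to at least $2\Phi(-z)-o(1)$, and to at least $2\Phi(-z\sqrt{2/3})-o(1)$ if $N_i+N_j\le2T/3$. The unconditional error probabilities thus sum to at least $2\Phi(-z)+c$. The two prior densities differ by $o(1)$, so
$$\int_{U_T}(\mathrm R_\mu(T)-G_T)\,dH\ge cT^{-1/2}\cdot\beta T^{-1/2}\ge cT^{-4/3}.$$
Apply Lemma 8 to the complement of $U_T$, and then Lemma 2. ∎

## 4 Conclusion and Discussion

Two-way ties determine the first term of the optimal Bayesian simple regret, and three-way ties determine the second. Three consequences follow.

- Knowledge of a smooth prior is worth only $o(T^{-3/2})$.
- For $K=2$, equal allocation is optimal up to $o(T^{-3/2})$, despite the skewness of the rewards.
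- When $C_{\rm tri}>0$, the second order separates multiscale sampling from two-stage sampling, which the first order does not.

We have characterized $\kappa$ by a variational formula and proved that it is positive and finite, but we have not computed its value. The behavior when $K$ grows with $T$ is also left open.

## A General Lemmas

**Proposition 13** (Heyde and Brown, 1970; special case). If $X_1,\dots,X_n$ are martingale differences whose conditional variances sum to one almost surely, then
$$\sup_x\Big|\mathbb P\Big[\sum_iX_i\le x\Big]-\Phi(x)\Big|\le C\Big(\sum_i\mathbb EX_i^4\Big)^{1/5}.$$

**Lemma 14** (Sums with adaptive signs). Let $\xi_1,\dots,\xi_T$ be i.i.d. and adapted to a filtration $(\mathcal F_t)$, with $\xi_t$ independent of $\mathcal F_{t-1}$. Suppose $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2=1$ and $|\xi_t|\le\gamma\le T^{1/4}$. Let $\epsilon_t\in\{\pm1\}$ be $\mathcal F_{t-1}$-measurable, and put
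$$B_t=T^{-1/2}\sum_{s\le t}\epsilon_s\xi_s,\qquad A_t=T^{-1}\sum_{s\le t}\epsilon_s .$$
Then, for all $y\in\mathbb R$,
$$\big|\mathbb E(B_T-y)_+-\mathbb E(Z-y)_+\big|\le C\gamma^2T^{-1/2}\big((\mathbb E|A_T|)^{1/3}+T^{-1/24}\big).$$

*Proof.* We may assume that $T$ is large. Let $\delta=T^{-1/10}$ and $\tau_t=1-t/T$, and let $\phi_\tau$ be the $N(0,\tau)$ density. For $s\ge T/4$, Proposition 13 shows that $B_s$ is within Kolmogorov distance $C\delta$ of $N(0,s/T)$. Consequently, for $1\le t<T$, $s\in\{t-1,t\}$ and $j\in\{1,2\}$,
$$\sup_x\mathbb E\big|\phi^{(j)}_{\tau_t}(B_s-x)\big|\le C\tau_t^{-(j+1)/2}(\tau_t^{1/2}+\delta).\tag{4}$$
Indeed, $|\phi_\tau^{(j)}|$ has supremum and total variation at most $C\tau^{-(j+1)/2}$, and integral at most $C\tau^{-j/2}$. If $\tau_t\ge1/2$, use the supremum. Otherwise compare $B_s$ with the normal law by integration by parts.

*Step 1: expansion.* Let $f_\tau(x)=\mathbb E(x-y+\sqrt\tau Z)_+$. Then $f_\tau''(x)=\phi_\tau(x-y)$ and $f_{\tau_{t-1}}(x)=\mathbb Ef_{\tau_t}(x+Z/\sqrt T)$. The difference to be bounded telescopes as
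$$\sum_{t=1}^T\mathbb E\Big[f_{\tau_t}\big(B_{t-1}+\epsilon_t\xi_t/\sqrt T\big)-f_{\tau_t}\big(B_{t-1}+Z/\sqrt T\big)\Big].$$
For $t=T$, use $|(x+v)_+-x_+-v\mathbf 1[x>0]|\le|v|\mathbf 1[|x|\le|v|]$ and $\mathbb P[|B_{T-1}-y|\le|v|]\le C(|v|+\delta)$. The term is $O(\delta/\sqrt T)$.

For $t<T$, expand to third order with integral remainder. The first two orders cancel. Bound the remainder by its sum over both values of $\epsilon_t$, condition on $\xi_t$ (or on $Z$), and apply (4) with $j=2$. The remainders total at most
$$C\gamma^2T^{-2}\sum_{k=1}^T\big(T/k+\delta(T/k)^{3/2}\big)\le C\gamma^2\delta/\sqrt T .$$
The third-order terms total $\mathbb E[\xi_1^3]\,\Xi/(6\sqrt T)$, where $|\mathbb E\xi_1^3|\le\gamma\le\gamma^2$ and
$$\Xi=\frac1T\sum_{t<T}\mathbb E\big[\epsilon_t\phi'_{\tau_t}(B_{t-1}-y)\big].$$

*Step 2: the skewness term.* Fix $1\le t_1<T$ and put $\tau=\tau_{t_1}$. By (4), the indices $t>t_1$ contribute $O(\sqrt\tau+\delta\log T)$ to $\Xi$.

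For $t\le t_1$, telescope in the same way with $\phi'$ in place of $f$, expanding only to second order. We have $\sup|\phi^{(4)}_{\tau_s}|\le C\tau^{-5/2}$ for $s\le t_1$, and $\sup|\phi'_{\tau_{t-1}}-\phi'_{\tau_t}|\le C\tau^{-2}/T$. Therefore
$$\phi'_{\tau_t}(B_{t-1}-y)=\mathbb E\big[\phi'_\tau(B_{t_1}-y)\mid\mathcal F_{t-1}\big]+O(T^{-1/4}\tau^{-5/2}).$$
Up to this error, the indices $t\le t_1$ contribute $\mathbb E[A_{t_1}\phi'_\tau(B_{t_1}-y)]$. Using $|A_{t_1}|\le|A_T|+\tau$ and (4), we obtain
$$|\Xi|\le C\big(\tau^{-1}\mathbb E|A_T|+\sqrt\tau+\delta\log T+T^{-1/4}\tau^{-5/2}\big).$$
Choose $\tau$ between one quarter and one half of $\max\{(\mathbb E|A_T|)^{2/3},T^{-1/12}\}$. ∎

**Lemma 15** (Gaussian approximation). Let $I\subset(0,1)$ be compact and let $W\subset\mathbb R^3$ be bounded. For $x\in I$ and $\theta\in W$, consider three Bernoulli arms with means $x+\sigma(x)\theta_i/\sqrt T$.

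(a) A fixed Gaussian policy $\pi$, run with center $x$ and budget $T$, has regret $\sigma(x)T^{-1/2}(\ell_\pi(\theta)+o(1))$.

(b) For every $x$ and every algorithm with budget $T$, there is a Gaussian policy $\pi$, not depending on $\theta$, such that the algorithm has regret $\sigma(x)T^{-1/2}(\ell_\pi(\theta)+o(1))$.

Both $o(1)$ terms are uniform in $x$ and $\theta$. The second is also uniform in the algorithm.

*Proof.* Fix $n$ and suppose $nk/T\to\zeta^2>0$. By the local limit theorem for the binomial distribution and Scheffé's lemma, the statistic (2) for arm $i$ converges in total variation to $N(\zeta\theta_i,n)$. This holds along every convergent sequence of $(x,\theta)$, hence uniformly. For (a) we have $\zeta=1$, and we couple the $n$ observations one at a time.

For (b), take $n>3$ and $k=\lfloor T/(n-3)\rfloor+1$. Supply the algorithm from blocks of $k$ rewards, opening a new block of an arm when the previous one is exhausted. At most $T/k+3\le n$ blocks are opened. A block can be generated from (2) without knowing $\theta$: recover $Y$ by rounding to $\{0,\dots,k\}$ and place the successes uniformly at random.

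Feeding $N(\theta_i,n)$ observations to this procedure defines $\pi$. Here $\zeta^2=n/(n-3)$, and the Gaussian transcripts under $\theta$ and $\zeta\theta$ have KL divergence at most $(\zeta-1)^2\|\theta\|_\infty^2/2$. By Pinsker's inequality, the laws of the two recommendations differ by $O(1/n)+o(1)$. Let $n\to\infty$ slowly. ∎

## B Bounds on the Two-Armed Test

Consider an algorithm that makes exactly $T$ draws from two arms. Let $p=m+\Delta/2$ and $q=m-\Delta/2$ lie in $(0,1)$. Let $P^+$ and $P^-$ be the laws of the transcript under $(p,q)$ and $(q,p)$. Put
$$\alpha^+=P^+[J=2],\qquad\alpha^-=P^-[J=1],\qquad e_T=\int\min(dP^+,dP^-)\le\alpha^++\alpha^- .$$
Let $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ and $\lambda=\sqrt{pq}/\rho$. Let $Q$ be the law under $(\lambda,\lambda)$, so that the rewards $X_t$ are i.i.d. under $Q$. Define $A_t$ and $B_t$ as in Lemma 14, with $\xi_t=(X_t-\lambda)/\sqrt{\lambda(1-\lambda)}$, and with $\epsilon_t=1$ for a draw of arm 1 and $\epsilon_t=-1$ for arm 2. Direct computation gives
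$$\frac{dP^\pm}{dQ}=\rho^Te^{\pm\Lambda},\qquad \Lambda=\frac12\sum_t\epsilon_t\big(X_tl_1-(1-X_t)l_2\big),\tag{5}$$
where $l_1=\log\frac pq$ and $l_2=\log\frac{1-q}{1-p}$.

**Lemma 16** (Only imbalance changes the error). For every algorithm,
$$|e_T-2\Phi(-z)|\le Ce^{-z^2/4}\left(\frac{(\mathbb E_Q|A_T|)^{1/3}+T^{-1/24}}{\sigma^2\sqrt T}+\mathbf 1[\sigma^2<T^{-1/3}]\right).$$

*Proof.* By (5), $e_T=\rho^T\mathbb E_Qe^{-|\Lambda|}$. We have $\sqrt{pq}=m\sqrt{1-\Delta^2/(4m^2)}$, and the same formula for $\sqrt{(1-p)(1-q)}$ with $1-m$ in place of $m$. Hence $\rho\le1-\Delta^2/(8\sigma^2)$, and both $e_T$ and $2\Phi(-z)$ lie in $[0,e^{-z^2/2}]$. This settles the cases where $T$ is bounded, $z>\log T$, or $\sigma^2<T^{-1/3}$.

Otherwise $y:=\Delta/\sigma^2=2z/(\sigma\sqrt T)$ is uniformly small. Taylor expansion shows that each of
$$\frac{l_1m}{\Delta},\quad\frac{l_2(1-m)}{\Delta},\quad\frac\lambda m,\quad\frac{1-\lambda}{1-m},\quad\frac{-2T\log\rho}{z^2}$$
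equals $1+O(y^2)$. Write $X_tl_1-(1-X_t)l_2=(l_1+l_2)(X_t-\lambda)+\lambda l_1-(1-\lambda)l_2$. The constant part is $O(\Delta y^2)$, and $T\Delta y^2=4z^2y$. Thus
$$\Lambda=z(1+O(y^2))B_T+O(z^2y)A_T,\qquad\rho^T=e^{-z^2/2}(1+O(z^2y^2)),\tag{6}$$
and so
$$e_T=e^{-z^2/2}\Big(\mathbb E_Qe^{-z|B_T|}+O\big((z+z^2)y^2+z^2y\,\mathbb E_Q|A_T|\big)\Big).$$

Next, $e^{-z|x|}=\int(x-v)_+\,\nu(dv)$, where the signed measure $\nu(dv)=z^2e^{-z|v|}dv-2z\delta_0(dv)$ has total variation $4z$. Lemma 14 with $\gamma=2/\sigma$ therefore replaces $B_T$ by $Z$ at a cost of at most
$$Cz\sigma^{-2}T^{-1/2}\big((\mathbb E_Q|A_T|)^{1/3}+T^{-1/24}\big).$$
Finally, $e^{-z^2/2}\mathbb Ee^{-z|Z|}=2\Phi(-z)$, and powers of $z$ are absorbed by $e^{-z^2/4}$. ∎

Now fix $z>0$, a compact set $I\subset(0,1)$, and one algorithm for each $T$ in an unbounded set of integers. Call a sequence $m_T\in I$ *efficient* if $\alpha^++\alpha^-\le2\Phi(-z)+o(1)$ at $m=m_T$ and $\Delta=2z\sigma(m_T)/\sqrt T$.

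**Lemma 17** (Efficiency at two points forces balance). Let $m_T$ be efficient.

(a) Both $\alpha^+$ and $\alpha^-$ tend to $\Phi(-z)$.

(b) If $m_T'$ is also efficient and $\beta\le\sqrt T|m_T-m_T'|\le1$ for some fixed $\beta>0$, then $\mathbb E_Q|A_T|\to0$ at $m_T$.

*Proof.* (a) By (5),
$$\alpha^++\alpha^--e_T=2\rho^T\,\mathbb E_Q\big[|\sinh\Lambda|\,;\ \mathbf 1[J=1]\ne\mathbf 1[\Lambda>0]\big].$$
This tends to zero by Lemma 16. Under $Q$, Proposition 13 and (6) give $B_T\Rightarrow Z$, $\Lambda-zB_T\to0$ in probability, and $\rho^T\to e^{-z^2/2}$. It follows that
$$Q\big[\mathbf 1[J=1]\ne\mathbf 1[B_T>0]\big]\to0.\tag{7}$$
By (5), (7) and Fatou's lemma, $\liminf\alpha^+\ge\mathbb E[e^{zZ-z^2/2};Z<0]=\Phi(-z)$. The same holds for $\alpha^-$. Efficiency forces both to converge to this value.

(b) Use primes for the objects attached to $m_T'$. We have $\lambda=m_T+O(1/T)$ and $\lambda'=m'_T+O(1/T)$. Hence
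$$\mathbb E_{Q'}\Big(\frac{dQ}{dQ'}\Big)^2=\Big(1+\frac{(\lambda-\lambda')^2}{\lambda'(1-\lambda')}\Big)^T=O(1).$$
By Cauchy–Schwarz, the primed version of (7) also holds under $Q$. Now $B'_T$ is a positive multiple of $B_T-vA_T$, where $v=(\lambda'-\lambda)\sqrt{T/(\lambda(1-\lambda))}$ satisfies $|v|\ge\beta$ for large $T$. Therefore
$$Q[B_T\text{ lies strictly between }0\text{ and }vA_T]\to0.\tag{8}$$

Fix $\tau\in(0,1/2)$, let $t_1=T-\lfloor\tau T\rfloor$, and let $E=\{|A_{t_1}|>2\tau,\ |B_{t_1}|\le1/\tau\}$. On $E$, the number $vA_T$ has the sign of $vA_{t_1}$ and modulus greater than $\beta\tau$. By Proposition 13, the conditional law of $B_T-B_{t_1}$ given $\mathcal F_{t_1}$ is uniformly within Kolmogorov distance $o(1)$ of $N(0,\tau)$. So on $E$, for large $T$, the event in (8) has conditional probability at least a positive constant depending only on $\beta$ and $\tau$.

Thus $Q[E]\to0$. Chebyshev's inequality gives $\limsup Q[|A_T|>3\tau]\le\tau^2$. Let $\tau\to0$. ∎

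## C Lemmas for Upper Bound

### C.1 Proof of Lemma 2

Fix the unordered pair $S$ of the best two arms. Let $h^\pm$ be the density at $(m\pm\Delta/2,\,m\mp\Delta/2,\,w)$. Since $\nabla h$ is uniformly continuous, $h^++h^-=2h_S(m,w)+o(\Delta)$ uniformly. Removing from $[0,m]^{K-2}$ one slab of width $\Delta/2$ for each coordinate gives
$$\int_{[0,m-\Delta/2]^{K-2}}(h^++h^-)\,dw=2q_S(m)-\Delta\sum_{k\notin S}q_{S\cup\{k\}}(m)+o(\Delta).$$
We integrate this against $\Delta\Phi(-z)$ over $0<\Delta<2\min(m,1-m)$, and then over $m$.

The upper limit for $\Delta$ may be replaced by $\infty$. Indeed, values of $m$ with $\sigma^2<T^{-1/3}$ contribute $O(T^{-5/3})$ in either case, and for other $m$ the added range has $z\ge T^{1/3}$. Finally,
$$\int_0^\infty\Delta\Phi(-z)\,d\Delta=\frac{\sigma^2}T,\qquad\int_0^\infty\Delta^2\Phi(-z)\,d\Delta=\frac{2c_0\sigma^3}{T^{3/2}}.$$
Sum over $S$, noting that each triple arises from three pairs. ∎

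### C.2 Proof of Lemma 3

Let $\theta'$ be $\theta$ with its two largest coordinates exchanged. Pad any policy so that it draws these two arms exactly $n$ times in total. Under $\theta$, each such draw adds a $N(a^2/(2n),a^2/n)$ increment to the log-likelihood ratio, whichever of the two arms is drawn. The total is $N(a^2/2,a^2)$, so by the Neyman–Pearson lemma the two error probabilities sum to at least $2\Phi(-a/2)$. Hence
$$\ell_\pi(\theta)+\ell_\pi(\theta')\ge2g(a).\tag{9}$$

Take $L\ge4D^4/\delta$ and a policy $\pi_0$ within $\delta/2$ of the infimum $V(2D,L)$. Let $\bar\ell(a,b)$ be the average of $\ell_{\pi_0}$ over the six orderings and over $u\in[-L,L]$. By (9), $\bar\ell\ge g$. The map $(u,a,b)\mapsto\theta$ has unit Jacobian on each ordering, so $\iint_{a+b\le2D}(\bar\ell-g)\le v^*+\delta/2$.

Let $\pi$ relabel the arms uniformly at random, add one common ${\rm Unif}[-L,L]$ variable to all observations, and run $\pi_0$. Then $\ell_\pi(\theta)$ is the same average as $\bar\ell$, taken over $[u-L,u+L]$. For $\theta\in[-D,D]^3$,
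$$\ell_\pi(\theta)\le\bar\ell(a,b)+\frac{(a+b)|u|}{2L}\le\bar\ell(a,b)+\frac{D^2}L.$$
Take $\psi=(\bar\ell-g+D^2/L)\mathbf 1[a+b\le2D]$. ∎

### C.3 Proof of Lemma 4

Call $\sqrt T(\mu_{(1)}-\mu_i)$ the *scaled gap* of arm $i$. Let $d_k=\sqrt T(\mu_{(1)}-\mu_{(k)})$, with $d_k=\infty$ for $k>K$. Then $H[d_k\le t]\le C\|h\|(t/\sqrt T)^{k-1}$.

Given the past, level $r$ is inaccurate with probability at most $2Ke^{-\sqrt r/8}$, by Hoeffding's inequality. If all levels down to $r$ are accurate, then:

- the best arm survives;
- every survivor has scaled gap at most $3r/2$;
- every arm removed at level $r$ has scaled gap greater than $r/2$.

In particular, if level $r$ is executed and all earlier levels were accurate, then
$$\text{all candidates entering level $r$ have scaled gap at most }3r,\quad\text{and so}\quad d_3\le3r.\tag{10}$$
For $r=r_0$ this holds because $r_0\ge\sqrt T$. On $\mathcal S$, a single survivor incurs no loss. Four cases remain.

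1. *The first inaccurate level is $r$.* By (10), the contribution is at most $C\|h\|r^3e^{-\sqrt r/8}T^{-3/2}$.
2. *$\mathcal S$ holds, two arms survive, and the second-best arm was removed at level $r$.* The inferior survivor has scaled gap in $(r/2,3r/2]$, and $d_3\le3r/2$. By Hoeffding's inequality, step 4 selects it with probability at most $e^{-cr^2}$. The contribution is at most $C\|h\|r^3e^{-cr^2}T^{-3/2}$.
3. *$\mathcal S$ holds and at least three arms survive, but not exactly the best three.* All survivors have scaled gap at most $3M/2$, so $d_4\le3M/2$. The contribution is at most $C\|h\|M^4T^{-2}$.
4. *$\mathcal S$ holds and exactly the best three survive, but $\pi$ is not run.* Then $d_3\le3M/2$ and, for large $T$, $\mu_{(1)}$ is within $2M^{-4}$ of $\{0,1\}$. The contribution is at most $C\|h\|M^{3}M^{-4}T^{-3/2}$.

Summing the first two cases over $r=M,2M,\dots$ proves the lemma. ∎

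### C.4 Proof of Lemma 5

On $\mathcal S$, (10) shows that step 2 uses at most $\omega T$ draws, where $\omega=4K\max(M,d_3/3)^{-3/2}\le1/2$. Let $(1-\omega)T-1\le T_1\le T$, so that $T_1\ge T/3$. The mean value theorem and $z\ge d_2$ give
$$G_{T_1}-G_T\le\Gamma:=CT^{-1/2}e^{-d_2^2/8}(\omega+1/T).$$
The density of $d_2$ is at most $C\|h\|/\sqrt T$. For $K\ge3$, the density of $(d_2,d_3)$ is at most $C\|h\|/T$. Since $\int_0^\infty\max(M,t/3)^{-3/2}dt=9M^{-1/2}$,
$$\mathbb E[\Gamma]\le C\|h\|(M^{-1/2}T^{-3/2}+T^{-2}).\tag{11}$$

Condition on $\mu$ and on step 2. On $\mathcal E_2$, step 4 draws each of the best two arms $T_1/2$ times, for some even $T_1$ in the range above. By (5), its recommendation is a likelihood ratio test. By symmetry, each of its error probabilities equals $e_{T_1}/2$. Also $A_{T_1}=0$. Lemma 16 therefore bounds the conditional regret by
$$G_T+\Gamma+C\Delta e^{-z^2/12}\big(\sigma^{-2}T^{-13/24}+\mathbf 1[\sigma^2<2T^{-1/3}]\big).$$
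Using $\Delta\,d\Delta=4\sigma^2T^{-1}z\,dz$, the last term has prior mean at most $C\|h\|(T^{-37/24}+T^{-5/3})$. Together with (11), this proves the lemma. ∎

### C.5 Proof of Lemma 6

Condition on $\mu$ and on step 2, and suppose $\mathcal E_3$ holds. The three surviving means are within $7M/(4\sqrt T)$ of $x$, and $\sigma(x)^2\ge M^{-4}/2$. Hence $\sigma(m)/\sigma(x)=1+o_M(1)$. For large $T$, the vector $\theta_i=(\mu_i-x)\sqrt{T'}/\sigma(m)$, $i\in\hat{\mathcal J}$, lies in $[-3M^3,3M^3]^3$.

The function $\ell_\pi$ is continuous. So Lemma 15(a) and Lemma 3 bound the conditional regret by
$$G_{T'}(\mu)+\frac{\sigma(m)}{\sqrt{T'}}\,\psi(a,b)+\frac{o_M(1)}{\sqrt T},\qquad (a,b)=\frac{\sqrt{T'}}{\sigma(m)}\big(\Delta,\ \mu_{(2)}-\mu_{(3)}\big).$$
This bound does not involve $x$. We have $G_{T'}\le G_T+\Gamma$, because $\omega=4KM^{-3/2}$ on $\mathcal E_3$. The last term contributes $\|h\|\,o_M(1)T^{-3/2}$, because $d_3\le3M/2$.

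The middle term is nonnegative, so we may integrate it over all $\mu$. For each ordering of a triple $S$, change variables to $(m,a,b)$, with Jacobian $\sigma(m)^2/T'$. The other means satisfy $w\in[0,m]^{K-3}$. On the support of $\psi$ we have $h(\mu)\le h_S(m,w)+\|h\|o_M(1)$. The integral is thus at most
$$(T')^{-3/2}(v^*+1/M)\big(C_{\rm tri}+\|h\|o_M(1)\big).$$
Conclude using (11), $C_{\rm tri}\le C\|h\|$ and $T/T'\le1+CM^{-3/2}$. ∎

## D Lemmas for Lower Bound

### D.1 Proof of Lemma 8

Fix a pair $S=\{i,j\}$ and the other means $w$. Simulate the other arms internally, pad to exactly $T$ draws of $i$ and $j$, and output 1 if $J=i$ and 2 otherwise. This is a two-armed algorithm as in Appendix B. When $S$ is the best two arms, the regrets of the original algorithm at the two exchanged instances are at least $\Delta\alpha^+$ and $\Delta\alpha^-$.

With $h^\pm$ as in Appendix C.1, put
$$F_T(m,z,w)=\sqrt T\,\big[h^+(\Phi(-z)-\alpha^+)+h^-(\Phi(-z)-\alpha^-)\big]_+ .$$
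Set $F_T=0$ if $\sigma^2<T^{-1/3}$ or if one of $m\pm\Delta/2$ lies outside $(0,1)$. The region $\sigma^2<T^{-1/3}$ contributes $O(T^{-5/3})$ to $\mathbb E[G_T]$. Since $U_T$ is exchangeable,
$$\int_{U_T}(\mathrm R_\mu(T)-G_T)\,dH\ge-T^{-3/2}\sum_{|S|=2}\iiint4\sigma^2zF_T\,dm\,dz\,dw-O(T^{-5/3}).$$
Moreover,
$$\frac{F_T}{\sqrt T}\le\min(h^+,h^-)\big(2\Phi(-z)-\alpha^+-\alpha^-\big)_++|h^+-h^-|\max_\pm\big(\Phi(-z)-\alpha^\pm\big)_+ .\tag{12}$$
We have $\sqrt T|h^+-h^-|\le Cz$, so Lemma 16 gives $\sigma^2F_T\le Ce^{-z^2/4}$. By dominated convergence, it suffices to show that, for fixed $z>0$ and $w$, $F_T\to0$ in Lebesgue measure as a function of $m\in(0,1)$.

If $h_S(m,w)=0$, then $(m,m)$ is an interior minimum of $h(\cdot,\cdot,w)$. Hence $h^\pm=o(T^{-1/2})$ and $F_T\to0$.

It remains to treat a compact set $I\subset(0,1)$ on which $h_S(\cdot,w)>0$. Fix $\eta>0$ and let $E_T=\{m\in I:F_T\ge\eta\}$. Take any $m_T\in E_T$ along a subsequence. This sequence is efficient, because $F_T>0$ implies
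$$\min(h^+,h^-)\big(\alpha^++\alpha^--2\Phi(-z)\big)\le|h^+-h^-|\to0.$$
By Lemma 17(a), the last term of (12) is $o(T^{-1/2})$. The first term must then be of order at least $T^{-1/2}$, and Lemma 16 forces $\liminf\mathbb E_Q|A_T|>0$.

Fix $\beta\in(0,1)$. By Lemma 17(b), for all large $T$ no two points of $E_T$ are at a distance in $[\beta/\sqrt T,1/\sqrt T]$. Every interval of length $1/\sqrt T$ therefore meets $E_T$ in a set of diameter at most $\beta/\sqrt T$. So $E_T$ has measure at most $\beta(1+T^{-1/2})$. Since $\beta$ is arbitrary, this measure tends to zero. ∎

### D.2 Proof of Lemma 9

For $K=2$ take $U_T=\emptyset$. Otherwise fix a small $\eta>0$. Tile $[\eta,1-\eta]$, up to a remainder of length $O(T^{-1/2})$, by consecutive windows
$$[x-L\sigma(x)/\sqrt T,\ x+L\sigma(x)/\sqrt T].$$
For each center $x$ and each triple $S$, define the cell
$$\big\{\mu:\ \mu_S=x\mathbf 1+\sigma(x)\theta/\sqrt T,\ \ \theta\in W_{D,L},\ \ w\in[0,x-\eta]^{K-3}\big\}.$$
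For large $T$, the best three arms on this cell are $S$, and $m$ lies in the window of $x$. The cells are therefore exchangeable and disjoint up to null sets. Let $U_T$ be their union.

Fix $(S,x,w)$. Simulate the arms outside $S$, and replace any recommendation outside $S$ by one in $S$. This does not increase the regret on the cell. Lemma 15(b) gives a Gaussian policy $\pi$ such that, uniformly,
$$\mathrm R_\mu(T)-G_T(\mu)\ge\frac{\sigma(x)}{\sqrt T}\big(\ell_\pi(\theta)-g(a)-o(1)\big).$$
On the cell, $|\ell_\pi-g|\le D$ and $h(\mu)=h_S(x,w)+o(1)$. The integral over $\mu_S$ is thus at least
$$\Big(\frac{\sigma(x)}{\sqrt T}\Big)^412L\big(V(D,L)h_S(x,w)-o(1)\big)=\frac{6\sigma(x)^3}{T^{3/2}}\cdot\frac{2L\sigma(x)}{\sqrt T}\big(V(D,L)h_S(x,w)-o(1)\big).$$
The factor $2L\sigma(x)/\sqrt T$ is the length of the window. Integrating over $w$, summing over $x$ and $S$, and multiplying by $T^{3/2}$ gives Riemann sums with limit
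$$6V(D,L)\sum_{|S|=3}\int_\eta^{1-\eta}\sigma(x)^3\int_{[0,x-\eta]^{K-3}}h_S(x,w)\,dw\,dx .$$
This tends to $V(D,L)C_{\rm tri}$ as $\eta\to0$. ∎

### D.3 Proof of Lemma 11

*Step 1: the posterior covariance.* Let $\mathcal F$ be generated by the transcript and $J$, and let $N_i$ be the number of draws of arm $i$. Given $\mathcal F$, the $\theta_i$ are independent normal variables with precisions $P_i=s^{-2}+N_i/n$. Their sum is $P=1+3s^{-2}\le2$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\Sigma=\Pi\,{\rm diag}(1/P_i)\,\Pi$. For $x\perp\mathbf 1$, Cauchy–Schwarz and $\|x\|_\infty\le\|x\|_1/2$ give
$$x^\top\Sigma x\ge\|x\|_1^2/P\ge2\|x\|_2^2/P .$$
So $\Sigma_0:=\Sigma-(2/P)\Pi$ is positive semidefinite. Its rank is at most two, and its trace is $\frac23\sum_iP_i^{-1}-4/P\ge2/P$. Hence $\Sigma_0\succeq vv^\top/4$ for an $\mathcal F$-measurable unit vector $v\perp\mathbf 1$.

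*Step 2: an identity for the regret.* Given $\mathcal F$, draw $Y_0\sim N(\Pi\,\mathbb E[\theta\mid\mathcal F],\ \Sigma_0-vv^\top/4)$ and put $Y=Y_0+Zv/2$. Adding an independent $N(0,(2/P)\Pi)$ vector to $Y$ reproduces the law of $\Pi\theta$. Comparing characteristic functions shows that $Y\sim N(0,(s^2-2/P)\Pi)$, whatever the policy.

Also $\mathbb E[Y_J]=\mathbb E[(\Pi\theta)_J]$, and the maximum of three independent standard normal variables has mean $3/(2\sqrt\pi)$. Therefore
$$\mathbb E[\ell_\pi(\theta)]=\frac3{2\sqrt\pi}\Big(s-\sqrt{s^2-2/P}\Big)+\mathbb E\big[\max_iY_i-Y_J\big].$$
The first term is $3/(2\sqrt\pi s)+O(s^{-3})$.

*Step 3: the second term.* The law of $Y$ on the plane $\mathbf 1^\perp$ gives $\mathbb P[|Y|\le1]\ge c/s^2$ and $\mathbb P[|Y|\le k]\le Ck^2/s^2$. Since $Z$ is independent of $Y_0$, for $k\ge1$ we have
$$\mathbb P[|Y_0|\le k]\le\frac{\mathbb P[|Y|\le k+1]}{\mathbb P[|Z|\le2]}\le \frac{Ck^2}{s^2}.$$
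Consequently, for an integer $k_0\ge1$,
$$\mathbb P[|Y|\le1,\ |Y_0|>k_0]\le\frac C{s^2}\sum_{k\ge k_0}(k+1)^2\,\mathbb P[|Z|\ge2(k-1)].$$
For a large absolute constant $k_0$, this is at most half of $\mathbb P[|Y|\le1]$. Thus $\mathbb P[|Y_0|\le k_0]\ge c/s^2$.

Finally, consider
$$(y,v,j)\mapsto\mathbb E\big[\max_i(y_i+Zv_i/2)-(y_j+Zv_j/2)\big].$$
This function is continuous. It is positive because the coordinates of $v$ are not all equal. It is therefore bounded below by a positive constant on the compact set where $|y|\le k_0$ and $v\perp\mathbf 1$ is a unit vector. Conditioning on $(Y_0,v,J)$ gives $\mathbb E[\max_iY_i-Y_J]\ge c/s^2$. ∎
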